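# Direct Effects Are Easy, Indirect Effects Are Hard: The Computational Cost of Best-Arm Identification for Causal Mediation

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-arm identification for a mediation objective rests on a non-convex Kullback–Leibler projection, which defines both the stopping statistic and the optimal allocation. We ask whether this projection is equally difficult for the natural direct and the natural indirect effect, and show that it is not. For the direct effect, the local minimizers lie on $M+1$ explicit curves, where $M$ is the number of mediator levels. Their number is polynomial in $M$, and the projection and the optimal information rate can be computed within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. For the indirect effect there can be exponentially many global minimizers, and both computations are NP-hard, already with two arms and a binary outcome. An approximation scheme shows that this hardness is confined to high precision. For both objectives we obtain a $\delta$-correct, asymptotically optimal algorithm that uses no optimization oracle.

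## 1 Introduction

A treatment can act on an outcome directly or through a mediator. Natural direct and indirect effects measure these two routes (Robins and Greenland, 1992; Pearl, 2001). Each combines the mediator law of one treatment with the conditional outcome law of another.

Shrivastava et al. (2026) introduced fixed-confidence best-arm identification (BAI) for the direct objective $\mathbb E[Y_{x,Z_{x_0}}]$. Their algorithm follows Track-and-Stop (Garivier and Kaufmann, 2016) and repeatedly solves a Kullback–Leibler (KL) projection under a bilinear constraint. Their analysis assumes an exact solver, while their implementation uses alternating minimization. They also expect the indirect objective $\mathbb E[Y_{x_0,Z_x}]$ to behave in parallel, and conjecture that their method is asymptotically optimal for it.

Related work meets the same obstacle. For bandits with unknown post-action context laws, Abouei et al. (2026) solve the case of two contexts exactly and otherwise use an oracle or a convex relaxation. For policy testing, Ariu et al. (2026) combine projected gradients with a search over one divergence budget per state–action pair. Boone and Maillard (2025) prove that finding a confusing Markov decision process is NP-complete when the model class is part of the input. These results do not determine the complexity of either mediation problem.

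We first describe the landscape of the direct problem. At a stationary point, each mediator level lies on one of two branches, which suggests $2^M$ cases. We show that a local minimizer puts at most one level on the upper branch. This gives a polynomial bound on the number of local minimizers and a polynomial-time global solver.

We then show that the indirect problem is NP-hard. The result covers the likelihood ratio test for the sign of the natural indirect effect in an ordinary two-arm trial. It needs no rare mediator levels or extreme outcome probabilities.

Finally, we give an oracle-free Track-and-Stop algorithm for each objective. Its optimality holds in expectation and does not require a unique optimal allocation.

## 2 Notation and Background

The arms are $\mathcal X=\{0,\dots,K-1\}$, with baseline $x_0=0$. The mediator takes values in a set $\mathcal Z$ of size $M\ge2$, and the outcome is binary. We write $\mathrm{kl}$ for the Bernoulli divergence and $\Sigma_K$ for the simplex of allocations. Running times count bit operations, with rational inputs written in binary.

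**Causal mediation analysis.** A model $Q$ specifies mediator laws $Q_x(z)$ and conditional outcome laws $Q_x(y|z)$. Pulling arm $x$ returns a sample from $Q_x(z,y)=Q_x(z)Q_x(y|z)$. If $Y_{x,z}$ is independent of $Z_{x'}$ for all $x,x',z$, the two objectives equal

$$\theta^{\rm dir}_Q(x)=\sum_z Q_x(1|z)\,Q_0(z),\qquad \theta^{\rm ind}_Q(x)=\sum_z Q_0(1|z)\,Q_x(z)$$

(Pearl, 2001; Shrivastava et al., 2026, Theorem 1). We let $\theta$ stand for either one. Models range over the full product of simplices, as in Section 6.2 of the latter paper.

**The inner problem.** A *table* is a nonnegative array $c=(c_{x,z,y})$, with arm totals $N_x$ and empirical laws $\hat P_x$. For $x\ne x'$, define

$$\mathcal L_c(Q)=\sum_{u\in\mathcal X}N_u\,\mathrm{KL}(\hat P_u\Vert Q_u),\qquad V_{x,x'}(c)=\min\{\mathcal L_c(Q):\theta_Q(x)\le\theta_Q(x')\}.\tag{1}$$

For observed counts, this is the generalized likelihood ratio statistic for the claim that $x$ beats $x'$. It is positively homogeneous in $c$. Laws absent from the constraint are always set to their empirical values. Local minimizers are understood to have finite cost.

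**Best-arm identification.** Let $P$ have best arm $x^\star$, with ties broken by index. Let $w\otimes P$ be the table $(w_xP_x(z,y))$, and put

$$\Phi_P(w)=\min_{x'\ne x^\star}V_{x^\star,x'}(w\otimes P),\qquad \Gamma(P)=\max_{w\in\Sigma_K}\Phi_P(w).$$

As an infimum of linear functions, $\Phi_P$ is concave. An algorithm is $\delta$-correct if it stops with a wrong arm with probability at most $\delta$. When $x^\star$ is unique, such an algorithm needs $\mathbb E_P[\tau_\delta]\ge T^\star(P)\,\mathrm{kl}(\delta,1-\delta)$ samples, where $T^\star=1/\Gamma$ is the characteristic time (Garivier and Kaufmann, 2016; Shrivastava et al., 2026, Theorem 2). That argument does not use the form of $\theta$.

## 3 Research Objective

The two objectives differ only by exchanging the roles of $x$ and $x_0$, and both make (1) a bi-convex problem with one bilinear constraint. Our question is:

*Is the evidence for a direct effect as hard to compute as the evidence for an indirect effect?*

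Global optimality matters here. A feasible point only bounds (1) from above, so an inexact solution overstates the evidence, and the usual proof of $\delta$-correctness no longer applies.

All proofs are in Appendix A.

## 4 Structure of the Inner Problem for the Direct Effect

**Reduced problem.** Fix a positive table and a pair $x,x'$, either of which may be the baseline. Let $n_z$ be the baseline count at level $z$, and let $N=\sum_zn_z$. Let $a_z,\mu_z$ be the count and outcome mean of arm $x$ at level $z$, and let $b_z,\nu_z$ be those of $x'$. With $q=Q_0(\cdot)$, $r=Q_x(1|\cdot)$ and $s=Q_{x'}(1|\cdot)$, problem (1) becomes

$$
\begin{aligned}
\text{minimize}\quad &F=\sum_z\Big[n_z\log\frac{n_z}{Nq_z}+a_z\,\mathrm{kl}(\mu_z,r_z)+b_z\,\mathrm{kl}(\nu_z,s_z)\Big]\\
\text{subject to}\quad &G=\sum_zq_z(r_z-s_z)\le0,\qquad \sum_zq_z=1.
\end{aligned}\tag{2}
$$

We assume $\Delta:=\sum_zn_z(\mu_z-\nu_z)/N>0$, since otherwise the minimum is zero.

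**Two branches per level.** For $\eta>0$, define

$$A_z=(a_z+\eta)^2-4a_z\mu_z\eta,\qquad B_z=(b_z+\eta)^2-4b_z(1-\nu_z)\eta,$$

$$r_z(\eta)=\frac{2a_z\mu_z}{a_z+\eta+\sqrt{A_z}},\qquad s_z(\eta)=1-\frac{2b_z(1-\nu_z)}{b_z+\eta+\sqrt{B_z}},\qquad h_z(\eta)=\frac{n_z}{\eta}-r_z(\eta)+s_z(\eta).$$

**Lemma 1.** *There is $e_z\in(0,\infty]$ such that $h_z'<0$ on $(0,e_z)$ and $h_z'>0$ on $(e_z,\infty)$. Moreover, $h_z(0+)=\infty$ and $h_z(\infty)=1$.*

Let $\eta_z^-$ and $\eta_z^+$ be the inverses of $h_z$ on $\{\eta\le e_z\}$ and $\{\eta\ge e_z\}$. For $j\in\mathcal Z\cup\{\circ\}$, take $\eta_z=\eta_z^+(\kappa)$ if $z=j$, and $\eta_z=\eta_z^-(\kappa)$ otherwise. Define

$$\gamma_j(\kappa)=\Big(\frac{\kappa\eta_z}{N},\ r_z(\eta_z),\ s_z(\eta_z)\Big)_{z\in\mathcal Z},\qquad H_j(\kappa)=\frac{\kappa}{N}\sum_z\eta_z-1.$$

The domain $I_j$ is the possibly empty interval of $\kappa>0$ on which the chosen inverses all exist. We call a level *amplified* if $\eta_z>e_z$.

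**Theorem 1 (At most one amplified level).** *Every local minimizer $(q,r,s)$ of (2) equals $\gamma_j(\kappa)$ for some $j\in\mathcal Z\cup\{\circ\}$ and some zero $\kappa$ of $H_j$.*

The principle that at most one summand of a separable objective can be in its concave region at a minimum is classical in resource allocation (Ginsberg, 1974). Two features of (2) make it decisive here. Homogeneity removes the constraint $\sum_zq_z=1$, and Lemma 1 leaves only one branch for each remaining level.

**Theorem 2 (Polynomially many local minima).** *Problem (2) has $O(M^7)$ local minimizers, with a constant independent of the table.*

The proof counts zeros with Wronskians, in the manner of Voorhoeve and van der Poorten (1975) and Koiran et al. (2015). See Binyamini et al. (2026) for related bounds on sums of radicals.

Amplification does occur, at every level of a single instance.

**Proposition 1 (Spurious local minima).** *Fix $a,b,\mu,\nu$ with $\mu_z>\nu_z$ for all $z$, and let $v_z=\min_u\{a_z\mathrm{kl}(\mu_z,u)+b_z\mathrm{kl}(\nu_z,u)\}$. Let every $n_z$ equal $n$. For small $n$ and each $j\in\mathcal Z$, problem (2) has a local minimizer that amplifies $j$. Its value tends to $v_j$ as $n\to0$.*

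With $x,x'\ne x_0$, the $v_j$ can be arbitrary positive numbers. A local minimum can therefore overstate the evidence by any factor.

## 5 Computational Lower Bound for the Indirect Effect

With two arms, $\theta^{\rm ind}(1)-\theta^{\rm ind}(0)$ is the natural indirect effect. Thus $V_{1,0}$ is the likelihood ratio statistic for its positivity.

**Theorem 3 (Hardness).** *Let $\theta=\theta^{\rm ind}$ and $K=2$.*

1. *For every even $m\ge2$, there is a table with $M=m+2$ for which (1) has exactly $\binom m{m/2}$ global minimizers.*
2. *It is NP-hard to compute $V_{1,0}(c)$ within additive error $1$ for an integer table $c$.*
3. *It is NP-hard to compute $\Gamma(P)$ within $\varepsilon$, given rational $P$ and $\varepsilon$.*

*All three statements hold when every mediator probability of the input is at least $c_0/M$, for an absolute constant $c_0>0$, and every conditional outcome mean lies in $[1/5,1/2]$.*

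**Why the two effects differ.** In the indirect problem, the Lagrangian of one level can have two equally deep minima. The alternative can raise the outcome mean there and make the level more common under the baseline, or it can do the reverse. Both mediator laws must sum to one, so these choices must balance. This encodes PARTITION. Balanced partitions play a related role in distribution-dependent Pinsker inequalities (Ordentlich and Weinberger, 2005; Berend et al., 2014).

In the model of Abouei et al. (2026), all arms contribute observations of one outcome law. Theorem 3 does not address that pooled model.

## 6 A Track-and-Stop Algorithm without an Oracle

### 6.1 Computation of the Statistic and the Allocation

The next lemma handles empty cells and replaces any uniform lower bound on probabilities.

**Lemma 2 (Continuity).** *For either objective, let $c,c'$ have total mass at most $1$, and let $0<d=\Vert c-c'\Vert_1\le1/2$. Then*
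$$|V_{x,x'}(c)-V_{x,x'}(c')|\le16d+4d\log(16M/d^2).$$

For the direct objective, we search the curves of Theorem 1.

**Theorem 4 (Polynomial-time solver).** *Let $\theta=\theta^{\rm dir}$. The statistic $V_{x,x'}(c)$ can be computed within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. The same holds for $\Gamma(P)$, and for finding $w\in\Sigma_K$ with $\Phi_P(w)\ge\Gamma(P)-\varepsilon$.*

By Theorem 3, this fails for the indirect objective unless P = NP. Moderate precision is still attainable.

**Proposition 2 (Approximation scheme).** *Let $\theta=\theta^{\rm ind}$, and normalize tables to total mass $1$. The three tasks of Theorem 4 can be done in time polynomial in the input length and $1/\varepsilon$.*

### 6.2 Sampling and Stopping Rules

Let $c(t)$ be the counts after $t$ pulls, and let $\beta(t,\delta)=\log(1/\delta)+2KM\log(t+1)$.

**Algorithm 1.** Draw the first arm from the uniform law $\pi_0$. For $t=1,2,\dots$:

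1. Let $\tilde P(t)$ be the empirical model of the table $c(t)+1$, and let $\hat x(t)$ be its best arm.
2. Compute $\underline Z_t\in[Z_t-1,Z_t]$, where $Z_t=\min_{x'\ne\hat x(t)}V_{\hat x(t),x'}(c(t))$.
3. If $\underline Z_t\ge\beta(t,\delta)$, stop and return $\hat x(t)$.
4. Compute a $(1/t)$-optimal allocation $\hat w(t)$ for $\tilde P(t)$.
5. Draw the next arm from $\pi_t=(1-t^{-1/4})\hat w(t)+t^{-1/4}\pi_0$.

## 7 Theoretical Guarantees

**Theorem 5.** *For either objective, let $P$ have full support and a unique best arm. Algorithm 1 is $\delta$-correct and satisfies*
$$\limsup_{\delta\to0}\frac{\mathbb E_P[\tau_\delta]}{\log(1/\delta)}\le T^\star(P).$$
*Its optimization steps in round $t$ take time $\mathrm{poly}(K,M,\log t)$ for the direct objective and $\mathrm{poly}(K,M,t)$ for the indirect objective.*

The statistical argument uses known tools: a mixture martingale (Jonsson et al., 2020) and averaging of possibly non-unique allocations (Degenne and Koolen, 2019). For the indirect objective, the theorem attains the sample complexity conjectured by Shrivastava et al. (2026), with a different solver and sampling rule.

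## 8 Conclusion

The direct and indirect objectives have lower bounds of the same form but different computational complexity. The direct projection reduces to $M+1$ one-dimensional searches, while the indirect projection contains PARTITION.

The hardness is of the weak kind. The reduction uses very large counts, as Proposition 2 shows it must. We have not optimized the running times or evaluated the solvers empirically. The largest possible number of local minimizers of (2) lies between $M$ and $O(M^7)$, and its exact order remains open.

## A Proofs

### A.1 Proof of Lemma 1

Drop the index $z$. Rationalizing the denominators gives

$$\psi(\eta):=\eta h(\eta)=n+\tfrac12\big(\sqrt A+\sqrt B-a-b\big).$$

Since $A=(\eta+a(1-2\mu))^2+4a^2\mu(1-\mu)$, and similarly for $B$,

$$\psi''=2a^2\mu(1-\mu)A^{-3/2}+2b^2\nu(1-\nu)B^{-3/2}>0.\tag{3}$$

The function $\chi:=\eta^2h'=\eta\psi'-\psi$ starts at $-n$ and has derivative $\eta\psi''>0$. It therefore changes sign at most once. The limits of $h$ follow from its definition. ∎

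### A.2 Proof of Theorem 1

**Step 1: removing the normalization.** At a point of finite cost, $q>0$ and $r,s\in(0,1)^M$. Extend $F$ to all positive $q$, and put $\tilde F=F+N(\sum_zq_z-1)$. For normalized $q$ and $t>0$,

$$\tilde F(tq,r,s)=F(q,r,s)+N(t-1-\log t).$$

Scaling $q$ preserves the sign of $G$. Hence a local minimizer of (2) is a local minimizer of $\tilde F$ under the single constraint $G\le0$.

**Step 2: first-order conditions.** We have $\nabla G\ne0$ because $\partial G/\partial r_z=q_z$. So $\tilde F+\Lambda G$ is stationary for some $\Lambda\ge0$. The only stationary point of $\tilde F$ is the infeasible point $(n/N,\mu,\nu)$, so $\Lambda>0$ and $G=0$. With $\eta_z=\Lambda q_z$ and $\kappa=N/\Lambda$, stationarity reads

$$a_z(\mu_z-r_z)=\eta_zr_z(1-r_z),\qquad b_z(s_z-\nu_z)=\eta_zs_z(1-s_z),\qquad n_z=\eta_z(\kappa+r_z-s_z).\tag{4}$$

The first two equations have the unique solutions $r_z(\eta_z)$ and $s_z(\eta_z)$ in $(0,1)$. The third then says $h_z(\eta_z)=\kappa$. Also $q_z=\kappa\eta_z/N$.

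**Step 3: second-order conditions.** The function $\tilde F+\Lambda G$ is a sum over levels, so its Hessian is block diagonal. Fix $\Lambda$. Along the curve $\eta\mapsto(\eta/\Lambda,r_z(\eta),s_z(\eta))$, the summand of level $z$ has derivative $\kappa-h_z(\eta)$.

If $z$ is amplified, the second derivative at $\eta_z$ is $-h_z'(\eta_z)<0$. The gradient vanishes there, so block $z$ has a negative direction. Two amplified levels would give a two-dimensional negative definite subspace. That subspace would meet $\nabla G^\perp$ nontrivially, contradicting the second-order necessary condition.

The point is therefore $\gamma_j(\kappa)$ for some $j$, and $\sum_zq_z=1$ gives $H_j(\kappa)=0$. ∎

We record two identities for later use. Every point $\gamma_j(\kappa)$ satisfies (4), whether or not $H_j(\kappa)=0$. Consequently,

$$G(\gamma_j(\kappa))=-\kappa H_j(\kappa),\qquad \frac{d}{d\kappa}F(\gamma_j(\kappa))=\frac{N}{\kappa}H_j(\kappa).\tag{5}$$

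The first follows by summing the last equation in (4). The second holds in the interior of $I_j$, where $\gamma_j$ is analytic. There, stationarity gives $F'+NH_j'+(N/\kappa)G'=0$, and we substitute the first identity.

### A.3 Proof of Theorem 2

It suffices to show that each $H_j$ has $O(M^6)$ zeros.

**Step 1: no $H_j$ vanishes identically.** If $j\in\mathcal Z$ and $I_j\ne\emptyset$, then $\sup I_j=1$ and $H_j\to\infty$ as $\kappa\uparrow1$. For $j=\circ$, let $\kappa\to\infty$. By (4), $\gamma_\circ\to(n/N,\mu,\nu)$, so $-\kappa H_\circ\to\Delta>0$. By analyticity, no $H_j$ vanishes on an open interval.

**Step 2: algebraic structure.** Put $u=a_z+b_z-2n_z+2\kappa\eta$. The equation $h_z(\eta)=\kappa$ says $\sqrt{A_z}+\sqrt{B_z}=u$, which implies

$$\Pi_z(\kappa,\eta):=u^4-2u^2(A_z+B_z)+(A_z-B_z)^2=0.$$

This is a quartic in $\eta$ with leading coefficient $16\kappa^2(\kappa^2-1)$. Its other coefficients have degree at most three in $\kappa$. For complex $\kappa$, Cauchy's root bound gives

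$$|\eta|\le1+\frac{C(1+|\kappa|)^3}{|\kappa^2(\kappa^2-1)|},\tag{6}$$

where $C$ is polynomially bounded in the counts.

Let $\mathcal S\subset\mathbb C$ consist of $0,\pm1$ and the zeros of the discriminants, in $\eta$, of the square-free parts of the $\Pi_z$. Then $|\mathcal S|=O(M)$. The roots continue analytically along paths avoiding $\mathcal S$, and each loop permutes the at most four roots of each $\Pi_z$.

**Step 3: an adapted basis.** Number the levels $1,\dots,M$, and fix a component $J$ of $\mathbb R\setminus\mathcal S$. Let $E_z$ be the complex span, on $J$, of $1/\kappa$ and all roots of $\Pi_1,\dots,\Pi_z$. These spaces are invariant under complex conjugation and under continuation around loops.

Starting with $g_1=1/\kappa$, extend a basis of $E_{z-1}$ to one of $E_z$ by real or imaginary parts of roots of $\Pi_z$. Each added function is a linear combination of roots of $\Pi_z$. We obtain a real basis $g_1,\dots,g_k$ of $E_M$, with $k\le4M+1$. The Wronskians $W_i=W(g_1,\dots,g_i)$ are not identically zero, because the $g_i$ are analytic and independent.

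**Step 4: zeros of the Wronskians.** Let $\dim E_{z-1}<i\le\dim E_z$. A loop acts on $E_{z-1}$ by a linear map $T$. We have $T^{12}=\mathrm{id}$, since every permutation of at most four objects has order dividing $12$.

The continuation of $W_i$ is $\det T$ times a Wronskian that depends only on how the loop permutes the roots of $\Pi_z$. Hence $W_i^{12}$ has at most $24$ distinct continuations. Their product is single-valued and holomorphic on $\mathbb C\setminus\mathcal S$, and it is not identically zero.

By (6) and Cauchy's estimates, the $l$-th derivative of a root is $O(|\kappa-\sigma|^{-l-2})$ near $\sigma\in\mathcal S$ and is bounded near infinity. The product is therefore rational, with $O(M)$ poles of order $O(M^2)$. So $W_i$ has $O(M^3)$ zeros on $J$.

**Step 5: counting.** The zeros of all the $W_i$ cut $J$ into $O(M^4)$ intervals. On an interval where no $W_i$ vanishes, a nontrivial real combination of $g_1,\dots,g_k$ has at most $k-1$ zeros. This is the classical Wronskian form of Rolle's theorem (see Koiran et al., 2015).

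On $J\cap I_j$, the function $H_j/\kappa$ is such a combination. It thus has $O(M^5)$ zeros there, including the cut points. There are $O(M)$ components $J$ and $O(M)$ points in $\mathcal S$. ∎

### A.4 Proof of Proposition 1

Minimize $F$ over the compact set of feasible points with $r_z\ge s_z$ for all $z\ne j$. A point of finite cost has $q>0$, so it has $r_j\le s_j$. By convexity of the cost of each level, it costs at least $v_j$. It costs at least $v_j+v_z$ if also $r_z=s_z$ for some $z\ne j$.

Conversely, fix $r_j<s_j$ with cost close to $v_j$, and leave the other outcome means at their empirical values. Fix a positive $q$ close enough to the point mass at $j$ to be feasible. The mediator cost is then $O(n)$.

The restricted minimum therefore tends to $v_j$. For small $n$ the added constraints are slack at a minimizer, so it is a local minimizer of (2).

The function $r_j(\eta)-s_j(\eta)$ has negative derivative and a zero $\eta^0$ that does not depend on $n$. At our minimizer, $\eta_j\ge\eta^0$. For small $n$ we have $h_j'(\eta^0)>0$, so $\eta_j>e_j$. ∎

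### A.5 Proof of Theorem 3

PARTITION asks whether positive integers $p_1,\dots,p_m$ admit signs $\sigma_i\in\{\pm1\}$ with $\sum_i\sigma_ip_i=0$. We call such signs *balanced*. The problem is NP-complete (Karp, 1972).

We may assume that the $p_i$ are within a factor of two of each other. To arrange this, take an integer $E$ larger than their sum and replace each $p_i$ by the two numbers $p_i+E$ and $E$. This preserves the answer. Let $B=\sum_ip_i$.

**Step 1: the instance.** For a parameter $t\in[0,1]$, chosen in Step 4, set

$$\lambda=\tfrac57,\qquad \zeta=\tfrac{t}{100},\qquad d=\tfrac{1-t}{100},\qquad U=\tfrac{480}{7}\zeta d,\qquad S=2+\tfrac{49}{48}U.$$

The levels are the items $i=1,\dots,m$ and two anchors $+,-$. For an item, put

$$a_i=n_i=Up_i/B,\qquad \hat\rho_i=0.$$

For the anchors, put $\bar\rho_\pm=-\frac12\pm\zeta$, $\bar q_\pm=1\pm d$, $\bar q'_\pm=1\mp d$, and

$$a_z=\bar q_z(1+\lambda\bar\rho_z),\qquad n_z=\bar q'_z(1-\lambda\bar\rho_z),\qquad \hat\rho_z=\bar\rho_z+\frac{\lambda(\bar q_z-\bar q'_z)(1-\bar\rho_z^2)}{n_z}.$$

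Here $n_\pm\ge1.33$, $a_\pm\le1$ and $|\hat\rho_\pm+\frac12|\le0.03$. With $N_1=\sum_za_z$ and $N_0=\sum_zn_z$, define

$$P_1(z)=\frac{a_z}{N_1},\qquad P_0(z)=\frac{n_z}{N_0},\qquad P_0(1|z)=\frac{1+\hat\rho_z}2,\qquad P_1(1|z)=\frac12.$$

Let $c$ be the table $(N_xP_x(z,y))$. Its total mass is at most $5$.

Describe an alternative $Q$ by $q_z=SQ_1(z)$, $q'_z=SQ_0(z)$ and $\rho_z=2Q_0(1|z)-1$. It is feasible exactly when

$$\sum_zq_z=\sum_zq'_z=S,\qquad \sum_z\rho_z(q_z-q'_z)\le0.$$

**Step 2: one well per anchor and two per item.** Define

$$\phi_z(\rho)=a_z\log(1+\lambda\rho)+n_z\log(1-\lambda\rho)+n_z\,\mathrm{kl}\Big(\frac{1+\hat\rho_z}2,\frac{1+\rho}2\Big).$$

The last term has derivative $n_z(\rho-\hat\rho_z)/(1-\rho^2)$. For an anchor, substitution gives

$$\phi_z'(\rho)=\frac{\rho-\bar\rho_z}{1-\rho^2}\Big[n_z-\lambda(\bar q_z-\bar q_z')(\rho+\bar\rho_z)-\lambda^2(1-\rho^2)\Big(\frac{\bar q_z}{1+\lambda\rho}+\frac{\bar q'_z}{1-\lambda\rho}\Big)\Big].$$

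The bracket is at least $1.33-0.03-2.02\lambda^2>1/4$. Hence

$$\phi_z(\rho)-\min\phi_z\ge(\rho-\bar\rho_z)^2/8,\tag{7}$$

and the minimum is attained at $\bar\rho_z$. For an item,

$$\phi_i'(\rho)=a_i\frac{\lambda^2\rho\,(\rho^2-1/25)}{(1-\rho^2)(1-\lambda^2\rho^2)}.$$

This even function $\phi_i$ has minimizers $\pm1/5$. Integrating from the nearer one gives

$$\phi_i(\rho)-\min\phi_i\ge\frac{a_i\lambda^2}{4}\Big(\rho^2-\frac1{25}\Big)^2\ge\frac{a_i}{196}\Big(|\rho|-\frac15\Big)^2.\tag{8}$$

**Step 3: a certificate.** Let $\omega(u)=u-1-\log u$, so that $\omega(u)\ge(\sqrt u-1)^2$. Expanding $\omega$ shows that, for every $Q$ of finite cost,

$$
\begin{aligned}
\mathcal L_c(Q)-\mathcal L_*={}&\sum_z\big(\phi_z(\rho_z)-\min\phi_z\big)-\lambda\sum_z\rho_z(q_z-q_z')\\
&+\sum_za_z\,\omega\Big(\frac{q_z(1+\lambda\rho_z)}{a_z}\Big)+\sum_zn_z\,\omega\Big(\frac{q'_z(1-\lambda\rho_z)}{n_z}\Big).
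\end{aligned}\tag{9}
$$

The constant

$$\mathcal L_*=\sum_{x=0,1}N_x\big(1+\log(S/N_x)\big)-2S+\sum_z\min\phi_z$$

depends only on $t$. All four terms on the right of (9) are nonnegative on the feasible set.

Given signs $\sigma$, extend the anchor values to the items by

$$\bar\rho_i=\frac{\sigma_i}5,\qquad \bar q_i=\frac{a_i}{1+\lambda\bar\rho_i}=a_i\frac{49-7\sigma_i}{48},\qquad \bar q'_i=\frac{n_i}{1-\lambda\bar\rho_i}=a_i\frac{49+7\sigma_i}{48}.$$

Then $\sum_z\bar\rho_z(\bar q_z-\bar q'_z)=4\zeta d-7U/120=0$, and

$$S-\sum_z\bar q_z=\sum_z\bar q'_z-S=\frac{7U}{48B}\sum_i\sigma_ip_i.\tag{10}$$

For $0<t<1$, the feasible points of cost $\mathcal L_*$ are therefore exactly the points $(\bar q,\bar q',\bar\rho)$ with balanced signs. Taking all $p_i=1$ proves the count in statement 1.

**Step 4: making the allocation nearly optimal.** For a balanced point $\bar Q$, let $k_x(t)=\mathrm{KL}(P_x\Vert\bar Q_x)$. The likelihood ratios at an item depend only on its sign, and each sign carries weight $U/2$. So $k_x$ depends only on $t$, and we may define it using $p=(1,1)$. It is Lipschitz on $[0,1]$ and computable to any precision in polynomial time. Also $\mathcal L_*=N_0k_0+N_1k_1$.

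At both endpoints $U=0$, and the order of $k_0,k_1$ is different:

- At $t=0$, we have $P_1=\bar Q_1$ and $\hat\rho_\pm\ne\bar\rho_\pm$. Thus $k_1=0<k_0$.
- At $t=1$, we have $\hat\rho_\pm=\bar\rho_\pm$, and both mediator laws of $\bar Q$ are uniform on the anchors. Moreover $P_1(\pm)=\frac12\pm\frac{\lambda\zeta}{2-\lambda}$ and $P_0(\pm)=\frac12\mp\frac{\lambda\zeta}{2+\lambda}$. Thus $k_1>k_0$.

Bisection therefore finds a dyadic $t$ with $|k_0-k_1|\le\epsilon$ in time polynomial in $\log(1/\epsilon)$. Once $\epsilon$ is below an absolute constant, any such $t$ is bounded away from $0$ and $1$. So $U$ is bounded below by an absolute constant, which gives the stated bounds on the input probabilities.

We also have $k_1>0$, because the likelihood ratios at the two anchors differ. Hence $\mathcal L_*>0$, and (9) shows that $P$ is infeasible. Arm $1$ is thus the unique best arm of $P$.

**Step 5: the gap.** Let $Q$ be feasible with $\mathcal L_c(Q)=\mathcal L_*+g$. Let $\sigma_i$ be the sign of $\rho_i$, with either choice at zero. By (7)–(9),

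$$\sum_za_z(\rho_z-\bar\rho_z)^2\le196g,\qquad \sum_z\Big(\sqrt{q_z(1+\lambda\rho_z)}-\sqrt{a_z}\Big)^2\le g.$$

The total masses are bounded and $1+\lambda\rho_z\ge2/7$. Cauchy–Schwarz therefore gives, with an absolute constant,

$$\sum_z|q_z-\bar q_z|\le\sum_z\Big|q_z-\frac{a_z}{1+\lambda\rho_z}\Big|+\sum_z\Big|\frac{a_z}{1+\lambda\rho_z}-\frac{a_z}{1+\lambda\bar\rho_z}\Big|=O(\sqrt g).$$

If no balanced signs exist, (10) bounds the left side below by $7U/(48B)$. Hence $g\ge c_1/B^2$ for an absolute constant $c_1>0$.

**Step 6: conclusion.** If balanced signs exist, $V_{1,0}(c)=\mathcal L_*$. Otherwise $V_{1,0}(c)\ge\mathcal L_*+c_1/B^2$. Multiply $c$ by a common denominator of polynomial bit length that exceeds $10B^2/c_1$. Since $\mathcal L_*$ can be computed to the required precision, this proves statement 2.

For statement 3, take $\epsilon\le c_1/(20B^2)$ in Step 4. If balanced signs exist, the single alternative $\bar Q$ gives

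$$\Gamma(P)\le\max(k_0,k_1).$$

Otherwise, the allocation proportional to $(N_0,N_1)$ gives

$$\Gamma(P)\ge\min(k_0,k_1)+\frac{c_1}{5B^2}.$$

Computing $\Gamma(P)$ within $c_1/(20B^2)$ separates the two cases. ∎

### A.6 Proof of Lemma 2

Let $0<\alpha\le1/2$. We first turn any feasible $Q$ into a model $Q'$ with two properties:

- **(a)** $\theta_{Q'}(x)\le\theta_{Q'}(x')-\alpha^2/4$.
- **(b)** Every mediator probability and conditional outcome probability of $Q'$ is at least $\alpha^2/(16M)$, and at least $(1-\alpha)^2$ times its value under $Q$.

For the direct objective, replace $(r,s)$ by $((1-\alpha)r,(1-\alpha)s+\alpha)$. This creates slack at least $\alpha$.

For the indirect objective, write the constraint as $\sum_zr_z(q_z-q'_z)\le0$. If $\max r-\min r<\alpha/2$, choose $z$ with $q_z\le q'_z$ and replace $r$ by $(1-\alpha)r+\alpha\mathbf 1_z$. The constraint still holds, and now $\max r-\min r\ge\alpha/2$. Next mix $q$ with a point mass at a minimizer of $r$, and $q'$ with a point mass at a maximizer, each with weight $\alpha$. This creates slack at least $\alpha^2/2$.

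In both cases, finish by mixing every law with the uniform law, with weight $\alpha^2/16$. Each value of $\theta$ moves by at most $\alpha^2/8$, so (a) and (b) hold.

Now $V_{x,x'}(c)$ is the difference between the unconstrained and constrained maxima of $\sum c_{u,z,y}\log Q_u(z,y)$. Apply the construction with $\alpha=d$ to a maximizer, using only the last mixing step in the unconstrained case. By (b), the log-likelihood under $c$ drops by at most $8d$. Replacing $c$ by $c'$ then changes it by at most $2d\log(16M/d^2)$. The same holds with $c,c'$ exchanged. Adding the bounds for the two maxima proves the lemma. ∎

### A.7 Proof of Theorem 4

We use two standard facts (Basu et al., 2006). Real roots of a univariate rational polynomial can be isolated and approximated in polynomial time. Numbers defined by real polynomial formulas with boundedly many variables and bounded degree can be compared and approximated in polynomial time. In both facts, time is polynomial in the number of requested bits.

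By homogeneity and Lemma 2, we may add a tiny rational of polynomial bit length to every count. So assume that the table is positive and $\Delta>0$. Let $\gamma_{j^*}(\kappa^*)$ be a global minimizer.

**Step 1: a priori bounds.** At this point $\Lambda=\sum_z\eta_z$ and $G=0$. The formulas for $r_z(\eta),s_z(\eta)$ then give

$$\Lambda=\sum_z\eta_z(r_z+1-s_z)\le2\sum_z(a_z+b_z).$$

By (4), $|Nq_z-n_z|\le\eta_z$, $|r_z-\mu_z|\le\eta_z/a_z$ and $|s_z-\nu_z|\le\eta_z/b_z$. Therefore

$$\Delta\le\Lambda\Big(\frac1N+\max_z\Big(\frac1{a_z}+\frac1{b_z}\Big)\Big).$$

Finally, $\kappa^*=N/\Lambda$ and $n_z/(\kappa^*+1)\le\eta_z\le\Lambda$.

We can thus compute an integer $R$ of polynomial bit length such that $\kappa^*$ and all $\eta_z$ lie in $[1/R,R]$. Enlarge $R$ to exceed $M$, the total count, and the reciprocal of every count.

Let $J_j$ be the set of $\kappa\in I_j\cap[1/R,R]$ at which all $\eta_z$ lie in $[1/R,R]$. It is empty or a compact interval. Its endpoints are among $1/R$, $R$, $h_z(1/R)$, $h_z(R)$ and $h_z(e_z)$, so the two facts above apply to them.

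By (3), $\chi'\ge R^{-O(1)}$ on $[1/R,R]$. On each branch $\chi$ has constant sign. Integrating $h_z'=\chi/\eta^2$ there gives $|h_z(\eta)-h_z(\eta')|\ge R^{-O(1)}(\eta-\eta')^2$. Consequently,

$$|H_j(\kappa)-H_j(\kappa')|\le R^{O(1)}|\kappa-\kappa'|^{1/2}\qquad\text{on }J_j.\tag{11}$$

Fix a tolerance $\epsilon_1$. Choose $\epsilon_2=\epsilon_1^2R^{-O(1)}$ so that the bound in (11) is at most $\epsilon_1$ whenever $|\kappa-\kappa'|\le\epsilon_2$.

**Step 2: piecewise polynomial approximation.** Let $\mathcal S$ be as in Section A.3. Bisect $J_j$ recursively. Stop at an interval $J$ if $|J|\le\epsilon_2$, in which case we call it *short*. Also stop if its midpoint is at distance at least $8|J|$ from $\mathcal S$. Only $O(M)$ intervals are split at each depth, so there are $O(M\log(R/\epsilon_2))$ final intervals.

On a final interval $J$ that is not short, $H_j$ extends holomorphically to the disc of radius $7|J|$ about the midpoint. This disc stays at distance at least $\epsilon_2$ from $\mathcal S$. By (6), the extension is bounded there by $(R/\epsilon_2)^{O(1)}$.

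Cauchy's estimate and the Lagrange remainder formula show that interpolation at $D$ equally spaced points of $J$ has error at most $(R/\epsilon_2)^{O(1)}6^{-D}$. Errors in the node values are magnified by at most $2^D$. Take $D=O(\log(R/\epsilon_1))$ and rescale $J$ to $[0,1]$. We can then compute, in polynomial time, a rational polynomial $\tilde H$ within $\epsilon_1$ of $H_j$ on $J$.

**Step 3: candidates.** For every $j$, list the endpoints of all final intervals. For each nonconstant $\tilde H$, also list a point of $J$ within $\epsilon_2$ of each zero of $\tilde H\tilde H'$ in $J$.

We claim that some candidate $\hat\kappa$ satisfies $|H_{j^*}|\le3\epsilon_1$ on the whole segment between $\kappa^*$ and $\hat\kappa$. If $\kappa^*$ lies in a short interval, an endpoint works.

Otherwise $|\tilde H(\kappa^*)|\le\epsilon_1$. Between consecutive zeros of $\tilde H\tilde H'$, the function $|\tilde H|$ is monotone. Moving in a direction in which it does not increase, we reach such a zero or an endpoint, with $|H_{j^*}|\le2\epsilon_1$ throughout. Passing to the listed point adds at most $\epsilon_1$. This proves the claim.

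Integrating (5) along the segment gives

$$|F(\gamma_{j^*}(\hat\kappa))-V_{x,x'}(c)|\le6N\epsilon_1\log R,\qquad |G(\gamma_{j^*}(\hat\kappa))|\le3R\epsilon_1.$$

**Step 4: restoring feasibility.** For each candidate, normalize $q$. Round all coordinates to rationals within $\epsilon_1$, keeping $\sum_zq_z=1$. Then replace $(r,s)$ by $((1-\alpha)r,(1-\alpha)s+\alpha)$, where $\alpha=G_+/(1+G_+)$ and $G_+=\max(G,0)$.

The new constraint value is $(1-\alpha)G-\alpha\le0$. Every repaired candidate therefore costs at least $V_{x,x'}(c)$.

On $J_j$, all of $q_z$, $r_z$, $1-r_z$, $s_z$ and $1-s_z$ are at least $R^{-O(1)}$. So for $\hat\kappa$, the repair changes the cost by at most $R^{O(1)}\epsilon_1$. Take $\epsilon_1=\varepsilon R^{-C}$ with a large absolute constant $C$, and output the least repaired cost, evaluated within $\varepsilon/2$.

**Step 5: the allocation.** We can now evaluate $\Phi_P$ to any precision in polynomial time. It takes values in $[0,\log(2M)]$, because the uniform model is feasible. Lemma 2 gives it an explicit modulus of continuity. We therefore have a polynomial-time weak membership oracle for the convex body

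$$\{(w,v):w\in\Sigma_K,\ -1\le v\le\Phi_P(w)\},$$

viewed in its affine hull. This body contains a known ball and lies in a known ball.

For such bodies, weak linear optimization reduces to weak membership in time polynomial in the encoding length and $\log(1/\varepsilon)$ (Grötschel et al., 1988, Section 4.3). Maximize $v$ to sufficient precision and project the resulting $w$ onto $\Sigma_K$. By Lemma 2, this gives the required value and allocation. ∎

### A.8 Proof of Proposition 2

Apply the construction of Section A.6 to a minimizer, with $\alpha$ a small multiple of $\varepsilon$. Round $q,q',r$ to multiples of $1/D$, preserving normalization. The constraint changes by $O(M/D)$ and the cost by $O(M/(\alpha^2D))$.

For a suitable $D=\mathrm{poly}(M,1/\varepsilon)$, properties (a) and (b) therefore give a feasible grid point within $\varepsilon/4$ of the optimum. All its probabilities are at least $1/D$.

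Dynamic programming over the levels finds the best such grid point. The state consists of the partial sums of $q_z$, $q'_z$ and $r_z(q_z-q'_z)$. There are $O(D^4)$ states per level and $O(D^3)$ transitions per state. It suffices to evaluate each level's cost within $\varepsilon/(8M)$.

For $\Gamma(P)$, consider the zero-sum game between an arm $u$ and a grid alternative $Q$, over all competitors. The payoff $\mathrm{KL}(P_u\Vert Q_u)$ lies in $[0,2\log D]$. Run multiplicative weights for the arm player against the best responses above. After $O(\varepsilon^{-2}\log K\log^2D)$ rounds, the average allocation is $O(\varepsilon)$-optimal (Freund and Schapire, 1999). Evaluating $\Phi_P$ there and rescaling $\varepsilon$ finishes the proof. ∎

### A.9 Proof of Theorem 5

The running times follow from Theorem 4 and Proposition 2 with $\varepsilon$ of order $1/t$.

**Step 1: correctness.** Mix the likelihood ratio against $P$ over independent uniform priors on the $K$ joint laws. The result $\mathcal M_t$ is a nonnegative martingale with initial value $1$. For one arm with counts $c_i$ and total $n$, the integrated likelihood is

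$$\binom{n+2M-1}{2M-1}^{-1}\frac{\prod_ic_i!}{n!}\ \ge\ (n+1)^{-2M}\prod_i(c_i/n)^{c_i}.$$

Hence $\log\mathcal M_t\ge\mathcal L_{c(t)}(P)-2KM\log(t+1)$.

If the algorithm stops at time $t$ with a wrong arm, then $P$ is feasible for the pair $(\hat x(t),x^\star)$. So $\mathcal L_{c(t)}(P)\ge\underline Z_t\ge\beta(t,\delta)$, and $\mathcal M_t\ge1/\delta$. By Ville's inequality, the probability that this ever happens is at most $\delta$.

**Step 2: concentration.** Let $\mathcal E_t$ be the event that

$$\Big|c_{x,z,y}(s)-P_x(z,y)\sum_{u<s}\pi_u(x)\Big|\le s^{2/3}\qquad\text{for all }x,z,y\text{ and all integers }s\in[\sqrt t,t].$$

Azuma's inequality gives $\mathbb P(\mathcal E_t^c)\le4KMt\exp(-t^{1/6}/2)$, which is summable in $t$.

**Step 3: growth of the statistic.** Below, each $o(1)$ is a deterministic bound that does not depend on $\delta$.

We have $\sum_{u<s}\pi_u(x)\ge s^{3/4}/K$. So on $\mathcal E_t$, $\tilde P(s)=P+o(1)$ uniformly for $s\in[\sqrt t,t]$. For large $t$, this gives $\hat x(s)=x^\star$ on that range. Lemma 2 then gives $\Phi_P(\pi_s)\ge\Gamma(P)-o(1)$.

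Since $\Phi_P$ is concave and nonnegative, the average $\bar\pi=t^{-1}\sum_{s<t}\pi_s$ also satisfies $\Phi_P(\bar\pi)\ge\Gamma(P)-o(1)$. On $\mathcal E_t$ we have $\Vert c(t)/t-\bar\pi\otimes P\Vert_1=o(1)$. Applying Lemma 2 again yields $\underline Z_t\ge t(\Gamma(P)-o(1))$.

**Step 4: expected stopping time.** We have $\Gamma(P)>0$, because $P$ lies outside the compact set of alternatives. Fix $0<\epsilon<\Gamma(P)$. By Step 3, there is $t_0$, independent of $\delta$, such that $\mathcal E_t$ implies $\tau_\delta\le t$ whenever

$$t\ge t_\delta:=\max\Big\{t_0,\ \frac{\log(1/\delta)}{\Gamma(P)-\epsilon}\Big\}.$$

Thus $\mathbb E_P[\tau_\delta]\le t_\delta+1+\sum_t\mathbb P(\mathcal E_t^c)$. Divide by $\log(1/\delta)$, let $\delta\to0$, and then let $\epsilon\to0$. ∎
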